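# Recovery of compressible signals with missing covariates: the optimal sample size near each coefficient vector and the minimax rate over $\ell_q$-balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $n$ covariates that are missing independently, with known probabilities bounded away from one. The design is sub-Gaussian with an unknown, well-conditioned covariance, the noise level $\sigma\ge0$ is known, and the coefficient vector $\beta^*$ is arbitrary. A record with missing set $M$ carries noise of order $\sigma^2+\|\beta^*_M\|_2^2$. Standard guarantees pay the arithmetic mean of this quantity, and we show that the correct price is a harmonic mean. If $\beta^*$ is within $\epsilon$ of a $k$-sparse vector, then of the order of
$$\frac{k\log(en/k)}{\mathbb E\big[\epsilon^2/(\epsilon^2+\sigma^2+\|\beta^*_M\|_2^2)\big]}$$
samples suffice for error $O(\epsilon)$. For Gaussian models and $k\le n/2$, this many are also necessary over a neighbourhood of $\beta^*$ made of equally compressible vectors. The upper bound is attained in polynomial time, without knowledge of $k$ or $\epsilon$, by gradient steps on a sequence of reweighted nonconvex losses.

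For $m$ samples with a common missing probability $\vartheta$, under the usual high-dimensional scaling and with no complete records, the minimax squared error over the $\ell_q$-ball, $0<q\le1$, is $R_q[(\sigma^2+(\vartheta R_q)^{2/q})\log n/m]^{1-q/2}$. The known bound has $\vartheta R_q^{2/q}$ in place of $(\vartheta R_q)^{2/q}$. For noiseless responses and exponentially decaying coefficients we determine the minimax rate up to logarithms. Beyond an explicit threshold it is polynomially faster than $1/m$.

## 1. Introduction

When the number $n$ of covariates is large, nearly every record has missing entries, and deleting incomplete records leaves nothing to analyse. The usual remedy in sparse regression replaces the sample covariance by an unbiased surrogate. The resulting loss is nonconvex, but its local solutions are accurate under a side constraint (Loh and Wainwright, 2012a, 2015). Convex variants were developed by Rosenbaum and Tsybakov (2013), Belloni et al. (2017) and Datta and Zou (2017). Imputation was analysed by Chandrasekher et al. (2020).

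Li et al. (2019) carried the nonconvex theory over to soft sparsity, where $\beta^*\in\mathbb B_q(R_q):=\{\beta:\sum_j|\beta_j|^q\le R_q\}$. They bounded the squared error of every stationary point by $O(R_q\lambda^{2-q})$, provided that $\lambda$ dominates the gradient of the loss at $\beta^*$. With $m$ samples and missing probability $\vartheta$, a typical entry of this gradient has variance of order $(\sigma^2+\vartheta\|\beta^*\|_2^2)/m$. Over the ball, the resulting guarantee is
$$R_q\Big[\big(\sigma^2+\vartheta R_q^{2/q}\big)\frac{\log n}{m}\Big]^{1-q/2}.\tag{1}$$
This is the complete-data minimax rate of Raskutti et al. (2011) with an inflated noise level, so it is natural to ask whether it is optimal. Lower bounds for missing covariates were given by Loh and Wainwright (2012b) and Wang et al. (2019), and Risebrow and Berrett (2026) recently obtained matching bounds when $\|\beta^*\|_2$ is at most of the order of $\sigma$. Their high-dimensional results concern exact sparsity, and they describe the signal through its sparsity and its norm.

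However, these two numbers say little about a compressible signal. A record with missing set $M$ has noise of order $\sigma^2+\|\beta^*_M\|_2^2$. When the coefficients decay, this varies between records by orders of magnitude, whereas (1) involves only its mean.

Weighting records by their inverse variances is classical in fixed dimension (Dagenais, 1973; Gourieroux and Monfort, 1981), and Risebrow and Berrett (2026) use reweighting in the non-sparse problem. Those methods first impute the missing entries from an estimate of the covariance, which is unavailable when $n\gg m$. Without imputation there are two obstacles. Weights that depend on $M$ bias the corrected loss, and the right weights depend on $\beta^*$ at a resolution that has not yet been reached.

Our purpose is to overcome both obstacles and to find the optimal sample size signal by signal. We assume throughout a well-conditioned sub-Gaussian design, a known noise level, and independent missingness with known probabilities bounded away from one. The central quantity is
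$$J_\epsilon(\beta):=\mathbb E\,\frac{\epsilon^2}{\epsilon^2+\sigma^2+\|\beta_M\|_2^2},\tag{2}$$
which measures the fraction of records that are useful at resolution $\epsilon$. The main contributions are the following.

First, we construct one polynomial-time estimator that has error $O(\epsilon)$ with high probability whenever $\beta^*$ is within $\epsilon$ of a $k$-sparse vector and $mJ_\epsilon(\beta^*)\ge Ck\log(en/k)$ (Theorem 2). It uses neither $k$, nor $\epsilon$, nor the covariance. It does use a bound $B\ge\|\beta^*\|_2$, which enters the running time and the failure probability only through $\log(B/\epsilon)$.

Second, for Gaussian models and $k\le n/2$, this sample size is necessary in a neighbourhood of every vector, even when the covariance is known (Theorem 3).

Third, we determine the minimax rate over $\ell_q$-balls under the scaling conditions of Theorem 4, and it shows that (1) is not optimal. We also locate a phase transition for exponentially decaying signals with noiseless responses (Theorem 5).

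The main new device is a mixture of product-form weights. Each component admits an exact bias correction, and the mixture attains the harmonic mean. Three ingredients are borrowed. Shrinking an $\ell_1$ constraint in stages follows Agarwal et al. (2012). Measuring error against best $k$-term approximation follows Cohen et al. (2009). The sparse-plus-dense prior in the lower bound is due to Price and Woodruff (2011).

Section 2 describes the model and the loss, Section 3 contains the general results, and Section 4 applies them to compressible signals. Section 5 concludes, and three lemmas are proved in the Appendix.

We write $\beta_S$ for $\beta$ with the entries outside $S$ set to zero, and $\circ$ for the entrywise product. The vector $\beta_{[k]}$ keeps the $k$ entries largest in modulus, with ties broken by index. Put
$$d_k(\beta):=\|\beta-\beta_{[k]}\|_2,\qquad \Lambda(k):=k\log(en/k),\qquad\Lambda(0):=0.$$
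The function $\Lambda$ increases on $[0,n]$. For $r=1,2$, let $\|\xi\|_{\psi_r}:=\inf\{t>0:\mathbb E\exp(|\xi/t|^r)\le2\}$. We use the standard inequalities $\mathbb E\xi^2\le\|\xi\|_{\psi_2}^2$, $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$ and $\mathbb E|\xi|^p\le2\,p!\,\|\xi\|_{\psi_1}^p$.

## 2. Problem setup

### 2.1. Regression with missing covariates

We observe $m$ independent copies of $(y,Z,M)$, where
$$y=\langle\beta^*,X\rangle+e,\qquad M\subseteq\{1,\dots,n\},\qquad Z=X_{M^c}.$$

**Assumption 1.** There are constants $K\ge2$ and $\bar\vartheta\in(0,1)$ such that:

(i) $\|\langle X,u\rangle\|_{\psi_2}\le K\|u\|_2$ for all $u$, and $\Sigma_x:=\mathbb EXX^\top$ satisfies $\lambda_{\min}(\Sigma_x)\ge K^{-2}$;

(ii) $\mathbb E(eX)=0$ and $\|e\|_{\psi_2}\le K\sigma$, where $\sigma\ge0$;

(iii) $M$ is independent of $(X,e)$, and the events $\{j\in M\}$ are independent with probabilities $\vartheta_j\le\bar\vartheta$.

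Assumption 1 is in force throughout, and it implies $\lambda_{\max}(\Sigma_x)\le K^2$. Our estimator is given $K$, $\bar\vartheta$, $\sigma$, the $\vartheta_j$, and some $B\ge\|\beta^*\|_2$. The *Gaussian model* is the special case in which $X\sim N(0,\Sigma_x)$ and $e\sim N(0,\sigma^2)$ are independent. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $\bar\vartheta$.

**Example 1.** The missing-data experiments of Li et al. (2019) use coefficients of moduli $5j^{-2}$, with $\sigma=0.1$ and $\vartheta=0.2$. The arithmetic mean of $\sigma^2+\|\beta^*_M\|_2^2$ exceeds $5.4$. The eight largest coordinates are all observed with probability $0.8^8$, and on this event the conditional mean is below $0.0133$. By Jensen's inequality, the harmonic mean is below $0.08$.

### 2.2. A reweighted nonconvex loss

For $\theta\in[0,1]^n$, define
$$w_\theta(M):=\prod_{j\in M}\theta_j,\qquad a_j:=1+\frac{\vartheta_j\theta_j}{1-\vartheta_j},\qquad p(\theta):=\prod_{j=1}^n(1-\vartheta_j+\vartheta_j\theta_j).$$
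For one record, set
$$\Gamma_\theta:=w_\theta(M)\Big\{(a\circ Z)(a\circ Z)^\top-\operatorname{diag}\big(a_j(a_j-1)Z_j^2\big)\Big\},\qquad\Upsilon_\theta:=w_\theta(M)\,y\,(a\circ Z).$$
The choice $\theta=(1,\dots,1)$ gives the surrogate pair of Loh and Wainwright (2012a). Setting $\theta_j=0$ deletes the records in which coordinate $j$ is missing.

Now fix a pilot vector $b\in\mathbb R^n$ and a resolution $\epsilon>0$. Order the coordinates so that $|b_{(1)}|\ge\dots\ge|b_{(n)}|$. For integers $h\in[0,n]$ and $l\ge0$, put
$$s:=\epsilon^2+\sigma^2,\qquad v_l:=2^ls,\qquad T_h:=\sum_{j>h}\vartheta_{(j)}b_{(j)}^2,\qquad h_l:=\min\{h:T_h\le v_l/2\}.$$
Let $H_l$ consist of the first $h_l$ coordinates in this order, and let $L$ be the first $l$ with $h_l=0$. Thus $H_0\supseteq\dots\supseteq H_L=\emptyset$. Define
$$\theta^l_j:=\begin{cases}0,&j\in H_l,\\(1-b_j^2/v_l)_+,&j\notin H_l,\end{cases}\qquad P:=\sum_{l=0}^L2^{-l}p(\theta^l),\qquad\hat J(b,\epsilon):=\frac{\epsilon^2P}{s}.$$
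With $i$ indexing the records, our loss is
$$\mathcal L_{b,\epsilon}(\beta):=\tfrac12\beta^\top\hat\Gamma\beta-\hat\Upsilon^\top\beta,\qquad(\hat\Gamma,\hat\Upsilon):=\frac1{mP}\sum_{i=1}^m\sum_{l=0}^L2^{-l}\big(\Gamma_{\theta^l,i},\Upsilon_{\theta^l,i}\big).\tag{3}$$
Level $l$ keeps the records whose noise is of order at most $v_l$, and weights them in proportion to $1/v_l$. The matrix $\hat\Gamma$ is symmetric but in general indefinite.

### 2.3. The localized $M$-estimator

Let $\eta$ be the constant of Theorem 1 below. Given a current estimate $\bar\beta$ and a resolution $\epsilon$, set
$$k:=\max\{k'\in\{0,\dots,n\}:\Lambda(k')\le\eta m\hat J(\bar\beta,\epsilon)\}.\tag{4}$$
If $k\ge1$, obtain $b$ by rounding each entry of $\bar\beta_{[k]}$ to a nearest multiple of $\epsilon/\sqrt k$, and consider
$$\min_{\beta\in\Omega}\mathcal L_{b,\epsilon}(\beta),\qquad\Omega:=\{\beta:\|\beta-b\|_1\le6\sqrt k\,\epsilon\}.\tag{5}$$
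With $\Pi$ denoting Euclidean projection, the projected gradient iteration for (5) is
$$x^0:=b,\qquad x^{\nu+1}:=\Pi_\Omega\big(x^\nu-K^{-2}\nabla\mathcal L_{b,\epsilon}(x^\nu)\big).\tag{6}$$
The stationary points of (5) are the fixed points of this map. We shall use $\nu_0:=\lceil14K^4\rceil$ steps.

## 3. Main results

Three lemmas prepare the upper bounds.

**Lemma 1.** (i) $J_\epsilon(\beta)$ is nondecreasing in $\epsilon$. If $\|b-\beta\|_2\le A\epsilon$, then $J_\epsilon(b)\ge J_\epsilon(\beta)/(2+2A^2)$.

(ii) For every $\theta$, $\mathbb E\Gamma_\theta=p(\theta)\Sigma_x$ and $\mathbb E\Upsilon_\theta=p(\theta)\Sigma_x\beta^*$.

*Proof.* Monotonicity is clear, and the rest of (i) follows from $\|b_M\|_2^2\le2\|\beta_M\|_2^2+2A^2\epsilon^2$.

For (ii), reweight the law of $M$ by the density $w_\theta(M)/p(\theta)$. Since this density is a product, the coordinates remain independent, and coordinate $j$ is now observed with probability $1/a_j$. Hence $a_jZ_ja_{j'}Z_{j'}$ has mean $(\Sigma_x)_{jj'}$ for $j\ne j'$. The diagonal entry $a_jZ_j^2$ has mean $(\Sigma_x)_{jj}$, and $ya_jZ_j$ has mean $(\Sigma_x\beta^*)_j$. ∎

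The next lemma shows that the mixture captures the harmonic mean.

**Lemma 2.** For all $b$ and $\epsilon$, we have $J_\epsilon(b)/96\le\hat J(b,\epsilon)\le8J_\epsilon(b)$.

**Lemma 3.** Fix $b$, $\beta^\circ$ and a unit vector $u$, with $\|b-\beta^*\|_2\le4\epsilon$ and $\|\beta^\circ-\beta^*\|_2\le\epsilon$. Write $\hat J=\hat J(b,\epsilon)$, and let $0<z\le m\hat J$. With probability at least $1-4e^{-z}$,
$$|u^\top(\hat\Gamma-\Sigma_x)u|\le C\sqrt{\frac z{m\hat J}},\qquad\big|\langle u,\nabla\mathcal L_{b,\epsilon}(\beta^\circ)-\Sigma_x(\beta^\circ-\beta^*)\rangle\big|\le C\epsilon\sqrt{\frac z{m\hat J}}.$$

### 3.1. Statistical results

One application of (5) halves the error. The statement is uniform in $\bar\beta$, which will allow us to reuse the same data at every resolution.

**Theorem 1.** There is $\eta\in(0,1/4]$, depending only on $K$ and $\bar\vartheta$, with the following property. Suppose that $\epsilon>0$ and $1\le k^*\le n$ satisfy
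$$d_{k^*}(\beta^*)\le\eta\epsilon,\qquad mJ_\epsilon(\beta^*)\ge384\,\Lambda(k^*)/\eta.$$
Then, with probability at least $1-4\exp(-\eta mJ_\epsilon(\beta^*))$, the following holds for all $\bar\beta$ with $\|\bar\beta-\beta^*\|_2\le\epsilon$. The integer (4) is at least $k^*$, and both $x^{\nu_0}$ and every stationary point of (5) lie within $\epsilon/2$ of $\beta^*$.

*Proof.* Write $J:=J_\epsilon(\beta^*)$ and $\beta^\circ:=\beta^*_{[k^*]}$. No constant $C$ in this proof depends on $\eta$.

*Step 1: the pilot.* Lemmas 1 and 2 give $J/384\le\hat J(\bar\beta,\epsilon)\le32J$. Hence
$$k^*\le k\le\bar k:=\max\{k'\le n:\Lambda(k')\le32\eta mJ\}.$$
Since $\beta^\circ$ is $k$-sparse, $d_k(\bar\beta)\le\|\bar\beta-\beta^\circ\|_2\le2\epsilon$. Rounding moves $\bar\beta_{[k]}$ by at most $\epsilon/2$. Therefore $\|b-\beta^*\|_2\le3.5\epsilon$ and $\|b-\beta^\circ\|_2\le4\epsilon$. As $b-\beta^\circ$ is $2k$-sparse, it follows that $\beta^\circ\in\Omega$.

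*Step 2: a uniform event.* Let $\mathcal G_k$ be the set of $k$-sparse vectors within $4\epsilon$ of $\beta^*$ whose entries are multiples of $\epsilon/\sqrt k$. This set is deterministic, and it contains $b$.

On a fixed support of size $k$, the cubes of side $\epsilon/\sqrt k$ centred at these vectors have disjoint interiors and lie in a ball of radius $4.5\epsilon$. Comparing volumes gives at most $C^k$ vectors per support, so $|\mathcal G_k|\le e^{C\Lambda(k)}$.

For each support of size $\min(2k,n)$, choose a $1/4$-net of its unit sphere with at most $9^{2k}$ points. Let $\mathcal N_k$ be the union of these nets. The number of triples $(k,b,u)$ with $1\le k\le\bar k$, $b\in\mathcal G_k$ and $u\in\mathcal N_k$ is at most $e^{C\Lambda(\bar k)}\le e^{C_1\eta mJ}$, for a constant $C_1$.

Every $b\in\mathcal G_k$ has $\hat J(b,\epsilon)\ge J/(34\cdot96)$. For small $\eta$, we may thus apply Lemma 3 to all the triples with $z=(C_1+1)\eta mJ$. The total failure probability is at most $4e^{-\eta mJ}$.

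Passing from the nets to the spheres costs a factor of two, and $\|\Sigma_x(\beta^\circ-\beta^*)\|_2\le K^2\eta\epsilon$. So, with $\tau:=C\sqrt\eta$, all $2k$-sparse unit vectors $u$ satisfy
$$|u^\top(\hat\Gamma-\Sigma_x)u|\le\tau,\qquad|\langle u,\nabla\mathcal L_{b,\epsilon}(\beta^\circ)\rangle|\le\tau\epsilon,\tag{7}$$
simultaneously for $1\le k\le\bar k$ and $b\in\mathcal G_k$. By symmetry of $\hat\Gamma$, the first bound also gives $|u^\top(\hat\Gamma-\Sigma_x)u'|\le\tau$ for $k$-sparse unit vectors $u,u'$.

*Step 3: contraction.* Let $x\in\Omega$, let $x'$ be its image under the map in (6), and put $\Delta:=x-\beta^\circ$ and $\Delta':=x'-\beta^\circ$. Split $\Delta$ into blocks of $k$ entries in decreasing order of modulus. The Euclidean norms of the blocks sum to at most
$$\|\Delta\|_2+\|\Delta\|_1/\sqrt k\le\|\Delta\|_2+12\epsilon,$$
and the same holds for $\Delta'$. Since $\beta^\circ\in\Omega$, the projection inequality and (7) give
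$$\begin{aligned}\|\Delta'\|_2^2&\le\big\langle\Delta',(I-K^{-2}\Sigma_x)\Delta-K^{-2}(\hat\Gamma-\Sigma_x)\Delta-K^{-2}\nabla\mathcal L_{b,\epsilon}(\beta^\circ)\big\rangle\\&\le(1-K^{-4})\|\Delta\|_2\|\Delta'\|_2+\tau(\|\Delta\|_2+13\epsilon)(\|\Delta'\|_2+13\epsilon)\\&\le\Big(\frac{1-K^{-4}}2+\tau\Big)\big(\|\Delta\|_2^2+\|\Delta'\|_2^2\big)+338\tau\epsilon^2.\end{aligned}$$
If $\tau\le K^{-4}/4$, rearranging yields
$$\|\Delta'\|_2^2\le(1-K^{-4}/2)\|\Delta\|_2^2+676\tau\epsilon^2.$$
Choose $\eta$ so small that $1352K^4\tau\le1/32$. A stationary point has $\Delta'=\Delta$, so it satisfies $\|\Delta\|_2^2\le\epsilon^2/32$. For the iterates,
$$\|x^{\nu_0}-\beta^\circ\|_2^2\le16e^{-7}\epsilon^2+\epsilon^2/32\le\epsilon^2/16.$$
Adding $\|\beta^\circ-\beta^*\|_2\le\epsilon/4$ proves both claims. ∎

### 3.2. Algorithmic results

Set $\beta^0:=0$ and $\epsilon_t:=2^{-t}B$. For $t=0,1,\dots$, compute $\beta^{t+1}$ from the full sample as follows.

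1. Evaluate (4) with $(\bar\beta,\epsilon)=(\beta^t,\epsilon_t)$. If $k=0$, set $\beta^{t+1}:=\beta^t$.
2. Otherwise, form $b$ and run $\nu_0$ steps of (6).
3. Let $\beta^{t+1}$ be the projection of $x^{\nu_0}$ onto the Euclidean ball with centre $\beta^t$ and radius $\epsilon_t$.

The last step removes the need for a stopping rule. Once the resolution is finer than the data support, the remaining stages cannot move the estimate far.

**Theorem 2.** Let $1\le k\le n$ and $\epsilon>0$ satisfy
$$d_k(\beta^*)\le\epsilon,\qquad mJ_\epsilon(\beta^*)\ge C_0\,k\log(en/k),$$
where $C_0:=384/\eta$. Put $N:=\lceil\log_2(B/\epsilon)\rceil_+$. Then, with probability at least $1-4N\exp(-\eta mJ_\epsilon(\beta^*))\ge1-Nn^{-2}$,
$$\|\beta^t-\beta^*\|_2\le3\epsilon/\eta\qquad\text{for all }t\ge N.$$

*Proof.* Let $t^*$ be the first $t$ with $\epsilon_t<\epsilon/\eta$, so that $t^*\le N$. For $t<t^*$ we have $d_k(\beta^*)\le\eta\epsilon_t$ and $J_{\epsilon_t}(\beta^*)\ge J_\epsilon(\beta^*)$. Hence Theorem 1 applies at each of these deterministic resolutions. We work on the intersection of the corresponding events.

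We claim that $\|\beta^t-\beta^*\|_2\le\epsilon_t$ for $t\le t^*$. This holds at $t=0$. If it holds at some $t<t^*$, then Theorem 1 gives $\|x^{\nu_0}-\beta^*\|_2\le\epsilon_{t+1}$. The ball in step 3 contains $\beta^*$, so projecting onto it does not increase this distance. This proves the claim.

Finally, $\|\beta^{t+1}-\beta^t\|_2\le\epsilon_t$ at every stage. Thus $\|\beta^t-\beta^*\|_2\le3\epsilon_{t^*}\le3\epsilon/\eta$ for all $t\ge t^*$. The second probability bound follows from $\Lambda(k)\ge\log(en)$. ∎

**Remark 1.** (i) At stage $t$ the vectors $\beta^t$ and $b$ have norm at most $3B$, so $L\le2t+5$. A gradient can be evaluated without forming $\hat\Gamma$. The first $N$ stages therefore take $O(N^2mn+Nn\log n)$ arithmetic operations.

(ii) Jensen's inequality gives $J_\epsilon(\beta^*)\ge\epsilon^2/(\epsilon^2+\sigma^2+\sum_j\vartheta_j\beta_j^{*2})$. Hence Theorem 2 always recovers the guarantee based on the arithmetic mean. With no missing data, its sample size is the familiar $(1+\sigma^2/\epsilon^2)k\log(en/k)$.

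### 3.3. Lower bounds

All our lower bounds follow from one lemma. The estimators in it may depend on $\Sigma_x$, $\sigma$ and the $\vartheta_j$.

**Lemma 4.** There are $c_1=c_1(K)>0$ and an absolute constant $n_0$ such that the following holds in the Gaussian model for $n\ge n_0$. Fix $\beta\in\mathbb R^n$, a set $H$ with $|H|\le n/2$, an integer $1\le k\le n/2$, a number $\epsilon>0$ and $\zeta\in\{0,1/40\}$. Put
$$\mathcal I:=\sum_{i=1}^m\frac{\epsilon^2}{\zeta^2\epsilon^2+\sigma^2+\|\beta_{M_i\cap H}\|_2^2}\in(0,\infty],$$
and suppose that $\mathbb P(\mathcal I\le c_1\Lambda(k))\ge4/5$. Then for every estimator $\hat\beta$ there is $\beta^*=\beta+\delta'+\delta''$ with
$$\mathbb P_{\beta^*}\big(\|\hat\beta-\beta^*\|_2>\epsilon/8\big)\ge1/2.$$
Here $\delta'$ and $\delta''$ vanish on $H$, the vector $\delta'$ has exactly $k$ nonzero entries, each of modulus $\epsilon/\sqrt k$, and $\|\delta''\|_2\le5\zeta\epsilon$.

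A single vector is recovered by a constant estimator, so optimality at $\beta$ must refer to a neighbourhood. We use
$$\mathcal U(\beta,k,\epsilon):=\{\beta+\delta:\|\delta\|_2\le2\epsilon,\ d_k(\delta)\le\epsilon\}.$$
If $d_k(\beta)\le\epsilon$, each member of this set is within $2\epsilon$ of a $2k$-sparse vector.

**Theorem 3.** Consider the Gaussian model with $n\ge n_0$. Let $\beta\in\mathbb R^n$, $1\le k\le n/2$ and $\epsilon>0$ satisfy $d_k(\beta)\le\epsilon$. Write $\mathcal U=\mathcal U(\beta,k,\epsilon)$ and
$$m^*:=\frac{k\log(en/k)}{J_\epsilon(\beta)}.$$

(i) If $m\le cm^*$, then $\displaystyle\inf_{\hat\beta}\sup_{\beta^*\in\mathcal U}\mathbb P_{\beta^*}\big(\|\hat\beta-\beta^*\|_2>\epsilon/8\big)\ge1/2$.

(ii) If $m\ge Cm^*$, $\|\beta\|_2+2\epsilon\le B\le2^n\epsilon$ and $t\ge\log_2(B/\epsilon)$, then $\displaystyle\sup_{\beta^*\in\mathcal U}\mathbb P_{\beta^*}\big(\|\beta^t-\beta^*\|_2>C\epsilon\big)\le1/n$.

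*Proof.* (i) Apply Lemma 4 with $\zeta=1/40$ and with $H$ the set of the $k$ largest coordinates of $\beta$. Since $\|\beta_M\|_2^2\le\|\beta_{M\cap H}\|_2^2+\epsilon^2$, we have $\mathbb E\mathcal I\le2\zeta^{-2}mJ_\epsilon(\beta)$. For small $c$, Markov's inequality verifies the hypothesis of the lemma. The vector that it produces lies in $\mathcal U$.

(ii) Every $\beta^*\in\mathcal U$ has $d_{2k}(\beta^*)\le2\epsilon$. By Lemma 1, it also has $J_{2\epsilon}(\beta^*)\ge J_\epsilon(\beta)/4$. Since $\Lambda(2k)\le2\Lambda(k)$, Theorem 2 applies with $(2k,2\epsilon)$ once $m\ge8C_0m^*$. ∎

**Remark 2.** Part (i) allows the estimator to know $\Sigma_x$ and the centre $\beta$, while the estimator in part (ii) knows neither. Under Assumption 1, this information changes the required sample size and the attainable error by at most constant factors.

## 4. Consequences for compressible signals

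In this section all covariates have the same missing probability $\vartheta\in(0,\bar\vartheta]$.

### 4.1. The minimax rate over $\ell_q$-balls

Fix $q\in(0,1]$ and $\kappa\in(0,1)$, on which constants may now also depend. Put
$$V:=\sigma^2+(\vartheta R_q)^{2/q},\qquad\lambda:=\sqrt{\frac{V\log n}m},\qquad k_q:=R_q\lambda^{-q}.$$

**Theorem 4.** Suppose that $n\ge C$ and $1\le k_q\le n^{1-\kappa}$.

(i) Let $m\ge Ck_q\log n$, $B=R_q^{1/q}$ and $t\ge1+q^{-1}\log_2n$. For every $\beta^*\in\mathbb B_q(R_q)$, with probability at least $1-1/n$,
$$\|\beta^t-\beta^*\|_2^2\le CR_q\Big[\big(\sigma^2+(\vartheta R_q)^{2/q}\big)\frac{\log n}m\Big]^{1-q/2}=CR_q\lambda^{2-q}.$$

(ii) In the Gaussian model, if $\vartheta n\ge4(\log m+4)$, then
$$\inf_{\hat\beta}\sup_{\beta^*\in\mathbb B_q(R_q)}\mathbb P_{\beta^*}\big(\|\hat\beta-\beta^*\|_2^2>cR_q\lambda^{2-q}\big)\ge1/2.$$

*Proof.* Put $k:=\lfloor k_q\rfloor$.

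(i) The $(h+1)$th largest modulus in $\beta^*$ is at most $(R_q/(h+1))^{1/q}$. Hence
$$d_h(\beta^*)^2\le R_q^{2/q}(h+1)^{1-2/q}.\tag{8}$$
Take $h=\min(n,\lfloor1/\vartheta\rfloor)$. The $h$ largest coordinates are all observed with probability at least $(1-\bar\vartheta)^{1/\bar\vartheta}$. Given this event, the mean of $\|\beta^*_M\|_2^2$ is $\vartheta d_h(\beta^*)^2\le(\vartheta R_q)^{2/q}$. Jensen's inequality gives
$$J_\epsilon(\beta^*)\ge\frac{c\,\epsilon^2}{\epsilon^2+V}\qquad\text{for all }\epsilon>0.$$
By (8), $d_k(\beta^*)^2\le k_q\lambda^2$. Choose $\epsilon^2=C_2k_q\lambda^2$ with $C_2\ge1$ large. Then
$$mJ_\epsilon(\beta^*)\ge c\min\{m,\,C_2k_q\log n\}\ge C_0\Lambda(k).$$
Since $B/\epsilon\le k_q^{1/q}\le n^{1/q}$ and $k_q\lambda^2=R_q\lambda^{2-q}$, Theorem 2 yields the claim.

(ii) Let $H$ be a union of $\lceil\log m\rceil+3$ disjoint blocks, each of size $\lceil1/\vartheta\rceil\le2/\vartheta$. The hypothesis on $\vartheta n$ gives $|H|\le n/2$. Let $\beta$ vanish outside $H$ and equal $A2^{-l/2}$ on block $l=0,1,\dots$, where
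$$A^q=\vartheta R_q(1-2^{-q/2})/4.$$
Then $\|\beta\|_q^q\le R_q/2$ and $\sigma^2+A^2\ge cV$.

The missing set avoids a given block with probability at most $1/e$. So the event $\mathcal E$ that every $M_i$ meets $H$ has probability at least $1-e^{-3}>0.95$. The first block met is block $l$ with probability at most $e^{-l}$, and in that case
$$\sigma^2+\|\beta_{M\cap H}\|_2^2\ge2^{-l}(\sigma^2+A^2).$$
With $\zeta=0$ and $\epsilon=c_2\lambda\sqrt k$, we obtain
$$\mathbb E[\mathcal I\,\mathbf 1_{\mathcal E}]\le\frac{m\epsilon^2}{\sigma^2+A^2}\sum_{l\ge0}(2/e)^l\le Cc_2^2\,k\log n.$$
Moreover, $\Lambda(k)\ge\kappa k\log n$. For small $c_2$, Markov's inequality therefore verifies the hypothesis of Lemma 4. If also $c_2^q\le1/2$, then $\|\delta'\|_q^q=k(c_2\lambda)^q\le R_q/2$, so that $\beta+\delta'\in\mathbb B_q(R_q)$. Finally, $\epsilon^2\ge c_2^2R_q\lambda^{2-q}/2$. ∎

**Remark 3.** (i) The extra condition in part (ii) makes complete records unlikely, which is the usual situation in high dimensions.

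(ii) When $\sigma\le(\vartheta R_q)^{1/q}$, the bound (1) exceeds the minimax rate by a factor of order $\vartheta^{-(2-q)^2/(2q)}$. The reason is that the largest $1/\vartheta$ coordinates are jointly observed in a constant fraction of the records. Only the coefficients beyond them need act as noise.

### 4.2. Exponentially decaying coefficients

For $\gamma>0$, let $\mathbb D_\gamma$ be the set of vectors whose $j$th largest modulus is at most $e^{-\gamma j}$ for every $j$. Li et al. (2019) cite this kind of decay, in wavelet coefficients, as a motivation for soft sparsity. Put
$$\omega:=\log\frac1{1-\vartheta},\qquad\alpha:=\max\Big\{1,\frac{2\gamma}\omega\Big\},\qquad B:=\Big(\sum_{j\ge1}e^{-2\gamma j}\Big)^{1/2}.$$
Constants may now also depend on $\gamma$ and $\vartheta$.

**Theorem 5.** Let $\sigma=0$ and $m,n\ge3$.

(i) For $t\ge C\log m$ and every $\beta^*\in\mathbb D_\gamma$, with probability at least $1-1/n$,
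$$\|\beta^t-\beta^*\|_2^2\le C\Big(\frac{\log m\,\log n}m\Big)^\alpha.$$

(ii) In the Gaussian model, if $n\ge\max\{n_0,C\log m\}$, then
$$\inf_{\hat\beta}\sup_{\beta^*\in\mathbb D_\gamma}\mathbb P_{\beta^*}\Big(\|\hat\beta-\beta^*\|_2^2>\frac{c}{m^\alpha\log m}\Big)\ge1/2.$$

*Proof.* (i) Let $\epsilon:=(C_2\log m\log n/m)^{\alpha/2}$ with $C_2\ge1$ large. The error never exceeds $3B$, so we may assume that $\epsilon<B$. The integer $k:=\min\{n,\lceil\gamma^{-1}\log(B/\epsilon)\rceil\}$ satisfies $d_k(\beta^*)\le\epsilon$ and $k\le C\log m$, with $C$ independent of $C_2$.

Restricting (2) to the event that the $k$ largest coordinates are observed gives $J_\epsilon(\beta^*)\ge e^{-\omega k}/2\ge c\epsilon^{\omega/\gamma}$. Also $J_\epsilon(\beta^*)\ge\epsilon^2/(2B^2)$. Hence
$$mJ_\epsilon(\beta^*)\ge cm\epsilon^{2/\alpha}=cC_2\log m\log n.$$
For large $C_2$, Theorem 2 applies with $N\le C\log m$, and its failure probability is at most $1/n$.

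(ii) Let $h:=\lceil\omega^{-1}\log(20m)\rceil\le n/2$ and $H:=\{1,\dots,h\}$. Put $\beta_j=e^{-\gamma j}$ on $H$ and $\beta_j=0$ elsewhere. The event $\mathcal E$ that every $M_i$ meets $H$ has probability at least $0.95$. Take $k=1$ and $\zeta=0$. Summing over the first missing coordinate gives
$$\mathbb E[\mathcal I\,\mathbf 1_{\mathcal E}]\le m\epsilon^2\sum_{j=1}^he^{-\omega(j-1)}e^{2\gamma j}\le C\epsilon^2m^\alpha\log m.$$
Choose $\epsilon^2=c_2m^{-\alpha}/\log m$ with $c_2$ small. Markov's inequality verifies the hypothesis of Lemma 4. Since $e^{-2\gamma(h+1)}\ge cm^{-\alpha}\ge\epsilon^2$, the vector $\beta+\delta'$ belongs to $\mathbb D_\gamma$. ∎

**Remark 4.** In this range, when $\log n=m^{o(1)}$, the minimax squared error is $m^{-\alpha+o(1)}$. It is polynomially faster than $1/m$ exactly when $(1-\vartheta)e^{2\gamma}>1$. For $\vartheta=0.2$, any $\gamma>0.112$ is enough. This happens although the signal may have no zero entry and the sample may have no complete record. Bounds based on the arithmetic mean cannot go below order $1/m$ here.

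## 5. Conclusion

With independently missing covariates, the sample size needed near a coefficient vector is determined by two quantities: the number of terms needed to approximate it, and the harmonic-mean quantity (2). One sequence of reweighted nonconvex $M$-estimators attains this sample size without knowing the decay profile or the covariance. This gives the minimax rate over $\ell_q$-balls, and the minimax exponent under exponential decay, in the regimes stated above.

Several limitations remain. The constants are not optimized, and they deteriorate as $\bar\vartheta\to1$. The algorithm takes $\sigma$ and the missing probabilities as inputs. The lower bounds are proved for Gaussian models, and those of Theorem 5 match only up to logarithms. Finally, we compared our rates with the published guarantees for unweighted estimators, and did not prove lower bounds for those particular estimators.

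## Appendix

The first two proofs use the notation of Section 2.2, together with
$$D(M):=\sum_{l=0}^L2^{-l}\,\mathbf 1\{M\cap H_l=\emptyset\}\le2.$$
Since $(1-x)_+\le e^{-x}$,
$$w_{\theta^l}(M)\le\mathbf 1\{M\cap H_l=\emptyset\}\exp(-\|b_M\|_2^2/v_l).\tag{9}$$
Moreover,
$$\prod_{j\notin H_l}\big(1-\vartheta_j(1-\theta_j^l)\big)\ge1-T_{h_l}/v_l\ge\tfrac12.$$
Thus $p(\theta^l)\ge\frac12\mathbb P(M\cap H_l=\emptyset)$, and so
$$\mathbb ED(M)\le2P.\tag{10}$$

### Proof of Lemma 2

Put $Q:=\mathbb E[s/(s+\|b_M\|_2^2)]=sJ_\epsilon(b)/\epsilon^2$. We must show that $Q/96\le P\le8Q$.

For $z\ge0$, the inequality $e^{-x}\le2/(1+x)^2$ gives
$$\sum_{l\ge0}2^{-l}e^{-z2^{-l}}\le2\sum_{l\ge0}\frac{2^l}{(2^l+z)^2}\le\frac8{1+z},$$
where the last sum is split at $2^l=1+z$. Taking $z=\|b_M\|_2^2/s$, and using (9) with $p(\theta^l)=\mathbb Ew_{\theta^l}(M)$, we obtain $P\le8Q$.

For the other direction, relabel the coordinates in decreasing order of $|b_j|$. Let $F:=\min M$, with $F:=n+1$ if $M$ is empty. Given $F=f\le n$, we have $\|b_M\|_2^2=b_f^2+S$, where $S:=\sum_{j>f}b_j^2\mathbf 1\{j\in M\}$ has mean $T_f$ and variance at most $b_f^2T_f$. We claim that
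$$\mathbb E\frac s{s+b_f^2+S}\le\frac{12s}{s+b_f^2+T_f}.\tag{11}$$
If $T_f\le s+b_f^2$, this follows from $S\ge0$. Otherwise, Chebyshev's inequality gives $\mathbb P(S<T_f/2)\le4b_f^2/T_f$. The left side of (11) is then at most
$$\frac{2s}{T_f}+\frac{4b_f^2}{T_f}\cdot\frac s{s+b_f^2}\le\frac{6s}{T_f},$$
which again implies (11).

Since $b_f^2+T_f\ge T_{f-1}$ and $T_n=0$, it follows that $Q\le12\,\mathbb E[s/(s+T_{F-1})]$. Let $l_0\le L$ be the first $l$ with $M\cap H_l=\emptyset$, or equivalently with $T_{F-1}\le v_l/2$. If $l_0\ge1$, then $T_{F-1}>2^{l_0-2}s$. In all cases,
$$\frac s{s+T_{F-1}}\le4\cdot2^{-l_0}\le4D(M).$$
Hence $Q\le48\,\mathbb ED(M)\le96P$ by (10). ∎

### Proof of Lemma 3

For one record, put
$$\xi_1:=\sum_{l=0}^L2^{-l}u^\top\Gamma_{\theta^l}u,\qquad\xi_2:=s^{-1/2}\sum_{l=0}^L2^{-l}\langle u,\Gamma_{\theta^l}\beta^\circ-\Upsilon_{\theta^l}\rangle.$$
By Lemma 1, their means are $Pu^\top\Sigma_xu$ and $Ps^{-1/2}\langle u,\Sigma_x(\beta^\circ-\beta^*)\rangle$. We bound their Orlicz norms conditionally on $M$.

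Fix $l$, and let $a$ correspond to $\theta^l$. Since $1\le a_j\le1/(1-\bar\vartheta)$, we have $\|\langle a\circ Z,u\rangle\|_{\psi_2}\le C$. Together with $\|Z_j^2\|_{\psi_1}\le K^2$ and (9), this gives
$$\|\xi_1\|_{\psi_1}\le CD(M)\le C\sqrt{D(M)}.$$

For $\xi_2$, write
$$\langle u,\Gamma_{\theta^l}\beta^\circ-\Upsilon_{\theta^l}\rangle=-w_{\theta^l}(M)\Big\{\langle a\circ Z,u\rangle\,r+\sum_ja_j(a_j-1)\beta_j^\circ u_jZ_j^2\Big\},$$
where
$$r:=y-\langle a\circ Z,\beta^\circ\rangle=e+\langle X,\beta^*-\beta^\circ\rangle+\langle X,\beta^\circ_M\rangle-\big\langle X,((a-1)\circ\beta^\circ)_{M^c}\big\rangle.$$
We have $a_j-1=0$ on $H_l$ and $a_j-1\le C\vartheta_j$ elsewhere. Also $\|\beta^\circ-b\|_2\le5\epsilon$. Therefore
$$\|(a-1)\circ\beta^\circ\|_2\le C\big(\sqrt{T_{h_l}}+\epsilon\big)\le C\sqrt{v_l},\qquad\|r\|_{\psi_2}\le C\big(\sqrt{v_l}+\|b_M\|_2\big).$$
By the Cauchy–Schwarz inequality, the expression in braces has $\psi_1$-norm at most $C(\sqrt{v_l}+\|b_M\|_2)$. Now use (9) and the bound $xe^{-x^2/v}\le\sqrt v$ to obtain
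$$\|\xi_2\|_{\psi_1}\le C\sum_{l=0}^L2^{-l/2}\,\mathbf 1\{M\cap H_l=\emptyset\}\le C2^{-l_0/2}\le C\sqrt{D(M)},$$
where $l_0$ is again the first $l$ with $M\cap H_l=\emptyset$.

Averaging over $M$, and using $D\le2$ and (10), gives $\mathbb E|\xi_1|^p\le p!\,C^pP$ and $\mathbb E|\xi_2|^p\le p!\,C^pP$ for all integers $p\ge2$.

We apply Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|\xi|^p\le\frac12p!\,vA^{p-2}$ for all integers $p\ge2$, then the average of $m$ independent copies is within $\sqrt{2vz/m}+Az/m$ of its mean, with probability at least $1-2e^{-z}$.

Here $v=CP$, $A=C$ and $z\le m\hat J\le mP$. After division by $P$, both deviations are at most $C\sqrt{z/(mP)}$. The two claims follow from $P\ge\hat J$ and $s/P=\epsilon^2/\hat J$. ∎

### Proof of Lemma 4

*The prior.* Choose $k$ disjoint blocks of size $g:=\lfloor|H^c|/k\rfloor\ge1$ in $H^c$. Independently in each block, let $\delta'$ have one entry $\pm\epsilon/\sqrt k$, with uniformly random position and sign. On the union of the blocks, $\mathbb E\delta'\delta'^\top=\epsilon^2I/(kg)$. Let $\delta''$ be an independent centred Gaussian vector on this union, with covariance $\zeta^2\epsilon^2I/(kg)$. By Markov's inequality, $\|\delta''\|_2\le5\zeta\epsilon$ with probability at least $24/25$.

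*The information bound.* Reveal the sets $M_i$ and all covariates except those in $M_i\cap H$. This information is independent of $(\delta',\delta'')$, and together with $y$ it determines the observed data.

Let $\mathbf X$ be the $m\times kg$ matrix of covariates in the blocks. After subtraction of known terms, the response vector is $\mathbf X(\delta'+\delta'')$ plus independent centred Gaussian errors with variances $V_i$. Each $V_i$ depends only on $M_i$. A conditional covariance matrix of $X$ has smallest eigenvalue at least $\lambda_{\min}(\Sigma_x)$, so
$$V_i\ge\sigma^2+K^{-2}\|\beta_{M_i\cap H}\|_2^2.$$

Put $G:=\epsilon^2\mathbf X\mathbf X^\top/(kg)$ and $W:=\zeta^2G+\operatorname{diag}(V_i)$. Given $\delta'$, the reduced response has law $N(\mathbf X\delta',W)$. Its mutual information with $\delta'$ is at most the mean Kullback–Leibler divergence of this law from $N(0,W)$, namely
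$$\tfrac12\operatorname{tr}(W^{-1}G)\le\frac12\sum_{i=1}^m\frac{G_{ii}}{\zeta^2G_{ii}+V_i}.\tag{12}$$
For $\zeta=0$ this is an equality. For $\zeta>0$ it follows from
$$\zeta^2\operatorname{tr}(W^{-1}G)=\sum_i\big(1-V_i(W^{-1})_{ii}\big)\qquad\text{and}\qquad(W^{-1})_{ii}\ge1/W_{ii}.$$
If $W$ is singular, add $x>0$ to every $V_i$ and let $x\downarrow0$. The resulting bound on the mutual information persists, by lower semicontinuity of the divergence.

Each $G_{ii}$ is independent of the missing sets and has mean at most $K^2\epsilon^2$. Apply Jensen's inequality to (12). Conditionally on $M_1,\dots,M_m$, the information that the data carry about $\delta'$ is then at most $K^4\mathcal I/2$.

*Fano's inequality.* Two values of $\delta'$ in a common ball of radius $\epsilon/4$ differ in at most $k/8$ blocks. Hence every such ball has prior mass at most
$$\pi:=(8e)^{k/8}(2g)^{-7k/8}\le(2g)^{-k/4}.$$
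Since $2g\ge\max\{2,n/(2k)\}$, we have $\log(2g)\ge\frac14\log(en/k)$. Thus $\log(1/\pi)\ge\Lambda(k)/16$.

The distance form of Fano's inequality (Duchi and Wainwright, 2013) states that an estimator falls within $\epsilon/4$ of $\delta'$ with probability at most $(\text{mutual information}+\log2)/\log(1/\pi)$. For missing sets with $\mathcal I\le c_1\Lambda(k)$, it gives
$$\mathbb P\big(\|\hat\beta-\beta-\delta'\|_2\le\epsilon/4\ \big|\ M_1,\dots,M_m\big)\le8K^4c_1+\frac{16\log2}{\log(en)}\le\frac1{10},$$
provided that $c_1$ is small and $n\ge n_0$.

Consequently, with probability at least $1-\frac15-\frac1{10}-\frac1{25}>\frac12$, we have both $\|\delta''\|_2\le5\zeta\epsilon\le\epsilon/8$ and $\|\hat\beta-\beta-\delta'-\delta''\|_2>\epsilon/8$. Averaging over the prior shows that some admissible pair $(\delta',\delta'')$ has failure probability at least $1/2$. ∎

## References

Agarwal, A., Negahban, S., Wainwright, M.J., 2012. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. Advances in Neural Information Processing Systems 25.

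Belloni, A., Rosenbaum, M., Tsybakov, A.B., 2017. Linear and conic programming estimators in high dimensional errors-in-variables models. J. R. Stat. Soc. B 79, 939–956.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Chandrasekher, K.A., El Alaoui, A., Montanari, A., 2020. Imputation for high-dimensional linear regression. arXiv:2001.09180.

Cohen, A., Dahmen, W., DeVore, R., 2009. Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc. 22, 211–231.

Dagenais, M.G., 1973. The use of incomplete observations in multiple regression analysis: a generalized least squares approach. J. Econometrics 1, 317–328.

Datta, A., Zou, H., 2017. CoCoLasso for high-dimensional error-in-variables regression. Ann. Statist. 45, 2400–2426.

Duchi, J.C., Wainwright, M.J., 2013. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

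Gourieroux, C., Monfort, A., 1981. On the problem of missing data in linear models. Rev. Econ. Stud. 48, 579–586.

Li, X., Wu, D., Li, C., Wang, J., Yao, J.-C., 2019. Sparse recovery via nonconvex regularized $M$-estimators over $\ell_q$-balls. arXiv:1911.08061.

Loh, P.-L., Wainwright, M.J., 2012a. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann. Statist. 40, 1637–1664.

Loh, P.-L., Wainwright, M.J., 2012b. Corrupted and missing predictors: minimax bounds for high-dimensional linear regression. IEEE International Symposium on Information Theory.

Loh, P.-L., Wainwright, M.J., 2015. Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. 16, 559–616.

Price, E., Woodruff, D.P., 2011. $(1+\epsilon)$-approximate sparse recovery. IEEE Symposium on Foundations of Computer Science.

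Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976–6994.

Risebrow, B.M., Berrett, T.B., 2026. Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Rosenbaum, M., Tsybakov, A.B., 2013. Improved matrix uncertainty selector. IMS Collections 9, 276–290.

Wang, Y., Wang, J., Balakrishnan, S., Singh, A., 2019. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. J. Multivariate Anal. 174, 104526.
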